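# Multi-phase Unsourced Random Access in Massive MIMO: Orthogonal Sub-blocks Attain the Asymptotic Minimum Average Energy at Every Feasible Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimum average energy of unsourced random access (URA) over the quasi-static i.i.d. Rayleigh massive MIMO channel without channel state information. We work in the limit where the number of users is proportional to the blocklength $n$, the payload is proportional to the number of antennas $M$, and $\log^4 n\ll M\ll n$. For every load, payload per antenna and per-user error probability, the answer is given by a linear Volterra equation. The lower bound covers all codebooks and decoders, and needs only $M\gg\log n$. Whenever it is finite, it is approached in polynomial time by a variant of the two-phase scheme of Jiang and Wang. The variant keeps their short orthogonal sub-blocks, and adds power layers, scrambling, a high-rate outer code and repeated channel estimation. We also show that, for small loads and vanishing error probability, decoding each low-energy sub-block from the first phase and that sub-block alone is strictly suboptimal.

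**Index Terms.** Unsourced random access, massive MIMO, multi-phase, energy-per-bit, strong converse, channel re-estimation.

## I. Introduction

Machine-type networks must collect short packets from many uncoordinated devices that run on small batteries. In unsourced random access (URA), introduced by Polyanskiy [1], the devices share one codebook and the base station (BS) returns an unordered list of messages. The standard figure of merit is the energy-per-bit needed to serve a given number of users.

A large antenna array reduces this energy, but the BS must then cope with many unknown channel vectors. The authors of [2] detect codewords from the sample covariance. The authors of [3] use channel estimates to link the pieces of a message. The pilot-based schemes [4]–[6] first estimate the channels and then decode the data. Jiang and Wang [7] proposed a particularly simple two-phase scheme. After a compressed sensing phase, the remaining bits are sent in short sub-blocks from a common orthogonal codebook, and the channel vectors separate the users that collide. They analyzed the second phase by the replica method.

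These works leave open how far such an architecture is from the best possible code. The closest bounds we know are those of Gao et al. [8], who give finite-blocklength achievability bounds, converse bounds and scaling laws. Their multi-user converse is restricted to a random codebook ensemble, and their converses for arbitrary codebooks are single-user bounds. Bounds for a single antenna and linearly many users appear in [9]. The obstacle to a sharp converse is the cost of not knowing the channels. This cost is the log-determinant of a random matrix formed from the codewords, and an arbitrary codebook can change its spectrum through pilots, sparsity, slotting or unequal energies.

We overcome this obstacle for i.i.d. Rayleigh fading under an average energy constraint. The number of users grows linearly with the blocklength $n$, and the payload grows linearly with the number of antennas $M$. The contributions are as follows.

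- For $M\gg\log n$, we prove a lower bound on the energy of every code, at every load and every error probability (Theorem 1). It is computed from a scalar Volterra equation.
- For $\log^4n\ll M\ll n$, we show that a multi-phase version of the scheme in [7] approaches this bound in polynomial time whenever the bound is finite (Theorem 2). The whole energy-load curve is therefore determined in this regime.
- We show that freezing the channel knowledge after the first phase has a strictly positive cost at small loads and vanishing error probability (Proposition 2).

The receiver is built from known ideas. Decoded data serve as pilots in [10], [11], and channels are re-estimated in [5] and in one experiment of [7]. The closest receiver is that of [6], which uses power groups and appends detected orthogonal segments to the pilot. Our contribution is to find the optimal parameters for such a receiver and to prove that no other code does better.

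## II. System Model

There are $K$ active single-antenna users, and $K$ is known. Their messages $W_k$ are independent and uniform on $\{1,\dots,2^B\}$. User $k$ sends $x_k=x(W_k)\in\mathbb C^n$ from a common deterministic codebook. The BS observes

$$Y=\sum_{k=1}^K x_kh_k^T+Z\in\mathbb C^{n\times M}.\tag{1}$$

All entries of the $h_k$ and of $Z$ are i.i.d. $\mathcal{CN}(0,1)$, and no terminal knows them. As in the analysis of [7], large-scale fading is compensated at the transmitters.

The decoder outputs a list $\mathcal L$ of at most $K$ messages. The per-user error probability and the average energy are

$$P_e=\frac1K\sum_k\mathbb P(W_k\notin\mathcal L),\qquad E_n=2^{-B}\sum_w\|x(w)\|^2 .$$

The energy-per-bit is $E_n/B$. Logarithms are natural unless marked. Throughout, $n\to\infty$ with

$$\frac Kn\to\mu\in(0,\infty),\qquad \frac{B\log2}{M}\to b\in(0,\infty),\qquad\frac M{\log n}\to\infty.\tag{2}$$

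For the proposed scheme we also assume

$$M/\log^4n\to\infty,\qquad M/n\to0.\tag{3}$$

We write $D(x)=x-\log(1+x)$ and let $s>0$ solve $D(s)=b$.

## III. Proposed URA Scheme

### A. A Brief Review of the Two-phase Scheme

In [7], the first few bits of a message select a pilot. Each further group of $L$ bits selects one of $2^L$ orthogonal codewords. After a unitary transform at the BS, a sub-block is a single pulse in one of $2^L$ positions. Each sub-block is decoded separately, using the channel estimates from the first phase.

### B. Proposed Multi-phase Scheme

The following parameters do not depend on $n$:

- finitely many layers $j=1,2,\dots$, with energies $e_j>0$ and loads $\mu_j>0$ satisfying $\sum_j\mu_j=(1-\varepsilon)\mu$;
- a number $\theta$ with $1/\theta$ an integer, and rates $\rho_r>0$ for $1\le r<1/\theta$;
- an outer code rate $R_o<1$.

The frame is cut into stages $r=0,\dots,1/\theta-1$ of length $\lfloor\theta n\rfloor$.

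*First phase.* The first $\lceil3\log_2n\rceil$ message bits form an index. Up to rounding, a fraction $\mu_j/\mu$ of the indices is assigned to layer $j$. The remaining fraction $\varepsilon$ is silent and uses the zero codeword. Each index of layer $j$ has a pilot for stage 0, with i.i.d. equiprobable entries $\pm\sqrt{e_j/n}$.

*Later phases.* Stage $r\ge1$ has $J_r=\lfloor\theta n/q_r\rfloor$ sub-blocks of length

$$q_r=\min\{q\ge3:\ n\log q\le\rho_rMq\}.\tag{4}$$

Under (3), $q_r\to\infty$ and $J_r\log q_r\sim\theta\rho_rM$. The $o(n)$ unused positions are discarded.

The bits of a stage are encoded by a binary code of rate at least $R_o$ that corrects a fixed positive fraction of errors in polynomial time, for example an expander code [12]. Each group of $\lfloor\log_2q_r\rfloor$ coded bits selects a position in a sub-block. The position is shifted cyclically, and a pulse $\pm\sqrt{e_jq_r/n}$ is sent there. Shifts and signs are uniform and independent across indices and sub-blocks.

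The pilots, shifts and signs form a public table of polynomial size, which is drawn once. Every codeword of layer $j$ has energy at most $e_j$. For large $n$ the scheme carries $B$ bits provided that

$$R_o\,\theta\sum_r\rho_r>b.\tag{5}$$

## IV. Performance Analysis

### A. The Energy-Load Function

Let $\kappa=s^2/(1+s)$ and $\pi(t)=se^t/(1+se^t)$. The Volterra equation of the second kind

$$\kappa\,\varphi(t)+\int_0^t\pi(t-u)^2\varphi(u)\,du=1,\qquad t\ge0,\tag{6}$$

has a unique continuous solution, which is smooth. Put

$$\nu(t)=\int_0^t\varphi(u)\,du,\qquad g(t)=1-\int_0^t\pi(t-u)\varphi(u)\,du.\tag{7}$$

Let $\ell_c\in(0,\infty]$ be the first zero of $g$, and let $\mu_c=\lim_{\ell\uparrow\ell_c}\nu(\ell)$. Define $\mathcal P$ by

$$1+\mathcal P(\nu(\ell))=\frac{e^\ell}{g(\ell)},\qquad0\le\ell<\ell_c,\tag{8}$$

and set $\mathcal P=\infty$ on $[\mu_c,\infty)$.

**Proposition 1.** *On $[0,\ell_c)$ we have $\kappa\varphi\ge g>0$ and $\varphi'<0$. For $0\le t\le\ell<\ell_c$,*

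$$g(\ell)e^{t-\ell}+\int_0^t\pi(t-u)\varphi(u)\,du+s\int_t^\ell e^{t-u}\varphi(u)\,du=1.\tag{9}$$

*The function $\mathcal P$ increases continuously from $0$ to $\infty$ on $[0,\mu_c)$, and $1\le\mu_c\le1+1/s$. For $0\le x<1$,*

$$\Big(1-\frac{sx}{1+s}\Big)^{-(1+s)}\le1+\mathcal P(x)\le(1-x)^{-s}.\tag{10}$$

*Proof:* See Appendix A.

Identity (9) describes a successive decoder. Suppose $n\varphi(u)\,du$ users have energy $s(1+\mathcal P)e^{-u}$, where $\mathcal P=\mathcal P(\nu(\ell))$, and the strongest are decoded first. At depth $t$, the three terms are the shares of the effective noise due to thermal noise, channel errors of decoded users, and undecoded users. The identity says that every user is decoded at signal-to-interference ratio exactly $s$.

### B. The Minimum Energy

For $0\le\varepsilon<1$, define

$$E^\star(\mu,b,\varepsilon)=\frac{\mathcal P\big((1-\varepsilon)\mu\big)}{\mu}.\tag{11}$$

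**Theorem 1.** *Assume (2). Every sequence of codebooks and decoders with $\limsup P_e\le\varepsilon$ satisfies $\liminf E_n\ge E^\star(\mu,b,\varepsilon)$.*

*Proof:* See Appendix B.

**Theorem 2.** *Assume (2) and (3), and let $E^\star(\mu,b,\varepsilon)<E<\infty$. For suitable parameters and tables, the scheme of Section III-B has $\limsup E_n\le E$ and $\limsup P_e\le\varepsilon$. Encoding and decoding take a number of arithmetic operations polynomial in $n$.*

*Proof:* See Section V-B.

Thus, under (2) and (3), the minimum energy-per-bit is $(E^\star+o(1))/B$ when $(1-\varepsilon)\mu<\mu_c$. At larger loads no bounded energy suffices.

The analysis in [7] takes $M/K$ to be a constant $\alpha$. Theorem 1 applies to every such $\alpha$. Moreover, given $E>E^\star$ and $\varepsilon'>\varepsilon$, the scheme has $\limsup P_e\le\varepsilon'$ for all sufficiently small fixed $\alpha$. Otherwise a diagonal sequence would contradict Theorem 2. By (4), the sub-block lengths are then bounded as $n$ grows.

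### C. The Cost of Frozen Channel Estimates

Call a scheme *frozen* if it has the following properties.

- A message is a tuple of bit strings $(u,v_1,\dots,v_J)$, where $u$ has $o(M)$ bits.
- The codeword concatenates $x^{(0)}(u)$ and sub-blocks $x^{(i)}(u,v_i)$. The largest sub-block energy tends to zero.
- The list contains at most one message for each $u$. Its part $v_i$ is computed from $u$ and the signals received in the first phase and in sub-block $i$ only.

The basic receiver of [7] satisfies the last condition.

**Proposition 2.** *Under (2), every frozen scheme with $P_e\to0$ has $\liminf E_n\ge b+2\sqrt b$. In contrast, $E^\star(\mu,b,0)\to s\le b+\sqrt{2b}$ as $\mu\to0$.*

*Proof:* See Appendix C.

## V. Decoder for the Proposed URA Scheme

### A. The Successive Re-estimation Algorithm

Let $Y_r$ be the rows of $Y$ in stage $r$, and put $P_j=\sum_{i\ge j}\mu_ie_i$. An index of layer $j$ with pilot $a$ is declared active if

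$$\|a^HY_0\|^2/M>\theta e_j(1+P_1)+\theta^2e_j^2/2 .$$

If more than $K$ indices pass, the decoder returns the empty list. Otherwise it decodes the layers in the order $j=1,2,\dots$, and within each layer the stages in the order $r=1,2,\dots$

At step $(j,r)$, let $\mathcal D$ be the users of the earlier layers and $X_{\mathcal D}$ the matrix of their codewords. A bar denotes deletion of the rows of stage $r$, and $x_{i,r}$ denotes those rows of $x_i$. Let $\Pi$ be the coordinate projection onto the stages before $r$.

1. Compute $G=\big((1+P_j)I+\bar X_{\mathcal D}\bar X_{\mathcal D}^H\big)^{-1}$.
2. For $i\in\mathcal D$, set $\hat h_i^T=\bar x_i^HG\bar Y$. Form the residual $\tilde Y=Y_r-\sum_{i\in\mathcal D}x_{i,r}\hat h_i^T$.
3. For each user $k$ of layer $j$, set $\hat h_k^T=\bar x_k^H\Pi G\bar Y$. This uses only the known part of $x_k$.
4. In each sub-block, multiply $\operatorname{Re}(\tilde Y\hat h_k^*)$ by the known sign of user $k$ and choose the position of the largest entry.
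5. Undo the shifts, decode the outer code, and re-encode to obtain $x_{k,r}$.

The number of steps $(j,r)$ is constant, and each takes polynomial time.

### B. Choosing the Parameters

Let $\tau_j$ be the positive solution of

$$1=\frac{1+P_j}{\tau}+\sum_{i<j}\frac{\mu_ie_i}{\tau+(1-\theta)e_i}.\tag{12}$$

It is unique because the right side decreases in $\tau$. This is an effective-interference equation of Tse–Hanly type [13].

**Proposition 3.** *Assume (2), (3) and (5). Suppose that $e_j/\tau_j>s_1>0$ for all $j$, and that $\rho_r=r\theta s_1^2/(1+r\theta s_1)$. Then, averaged over the table, the probability that all non-silent users are decoded tends to one.*

*Proof:* See Appendix D.

*Proof of Theorem 2:* Choose $\ell$ with $\nu(\ell)=(1-\varepsilon)\mu$, and write $\mathcal P=\mathcal P(\nu(\ell))$. Choose $c>1$ with $c\mathcal P<\mu E$. Take a uniform grid $0=u_0<u_1<\cdots$ of $[0,\ell]$, and set

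$$\mu_j=\nu(u_j)-\nu(u_{j-1}),\qquad e_j=cs(1+\mathcal P)e^{-u_j}.$$

By (9) at $t=0$, we have $\sum_j\mu_je_j\le c\mathcal P$. Hence $\limsup E_n<E$ for every table.

Evaluate the right side of (12) at $\tau=e_j/s$. As the mesh and $\theta$ tend to zero, it approaches the left side of (9) at $t=u_j$ with the first term divided by $c$, uniformly in $j$. That quantity is at most $1-(1-1/c)/(1+\mathcal P)<1$. So we can fix a grid and $s_1>s$ such that $e_j/\tau_j>s_1$ for all $j$ and all small $\theta$. As $\theta\to0$,

$$\theta\sum_r\rho_r\to\int_0^1\frac{s_1^2t}{1+s_1t}\,dt=D(s_1)>b .$$

Thus (5) holds for small $\theta$ and $R_o$ close to one. Proposition 3 then gives a table with $P_e\le\varepsilon+o(1)$. ∎

## VI. Numerical Result

The table evaluates (10) for $\varepsilon=0$ and two bits per antenna. This is the ratio $B/M=100/50$ used in [7], and it gives $s\approx2.693$. The entries are values of the asymptotic formula, not finite-length guarantees.

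| Load $\mu$ | 0.05 | 0.1 | 0.25 | 0.5 |
|---|---|---|---|---|
| $E^\star\ge$ | 2.93 | 3.22 | 4.41 | 8.67 |
| $E^\star\le$ | 2.97 | 3.29 | 4.68 | 10.94 |

A frozen scheme needs energy at least $b+2\sqrt b\approx3.74$. It is therefore strictly suboptimal for all $\mu\le0.1$, and it loses at least $1.4$ dB as $\mu\to0$.

## VII. Conclusion

Under (2) and (3), the minimum average energy of massive MIMO URA is given by (11). Orthogonal sub-blocks linked by their channel vectors approach it, provided that the powers are layered and the channels are re-estimated. Theorem 1 also applies when every codeword obeys the same energy limit, and when $M$ is comparable to $n$. We do not claim that it is tight in those two cases.

## Appendix

### A. Proof of Proposition 1

We have $\pi'=\pi-\pi^2$ and $\pi(0)+\kappa=s$. Hence

$$g'=-\pi(0)\varphi-(1-g)+(1-\kappa\varphi)=g-s\varphi,$$

which integrates to

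$$e^{-t}g(t)=1-s\int_0^te^{-u}\varphi(u)\,du.\tag{13}$$

So the first and third terms of (9) sum to $g(t)$, and (9) follows from (7).

As long as $\varphi\ge0$ on $[0,t]$, the inequality $\pi^2\le\pi$ gives $\kappa\varphi(t)\ge g(t)$. Since $\varphi(0)>0$, the function $\varphi$ has no zero before $\ell_c$. Differentiating (6) gives

$$\kappa\varphi'(t)=-\pi(0)^2\varphi(t)-\int_0^t(\pi^2)'(t-u)\varphi(u)\,du<0 .$$

As $\ell\uparrow\ell_c$, either $g\to0$, or $\ell\to\infty$ with $g\le1$. In both cases $\mathcal P\to\infty$. Finally,

$$\frac{d\log(1+\mathcal P)}{d\nu}=\frac{1-g'/g}{\varphi}=\frac sg,\qquad1-\nu\le g\le1-\pi(0)\nu .$$

These relations give the bounds on $\mu_c$ and, after integration, (10). ∎

### B. Proof of Theorem 1

Lemma 1 reveals $O(\log n)$ bits of each message, after which any code resembles a known pilot plus a diffuse part. Lemma 2 bounds the log-determinants of such a code by scalar expressions. Lemma 3 optimizes these expressions. A change of measure completes the proof.

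For a random vector $x$ with $Q=\mathbb Exx^H$, define its *defect* as

$$\max_{0\preceq A\preceq I}\mathbb E\,\big|x^HAx-\operatorname{tr}(AQ)\big| .$$

The defect of a set of messages is that of $x(W)$ with $W$ uniform on the set.

The first lemma plays a role similar to Ahlswede's wringing [14]. Its proof is an entropy-increment argument as in [15], with the von Neumann entropy as potential, as in [16].

**Lemma 1.** *For $\bar E,\Delta>0$ there is $c_0$ with the following property. For every codebook with $n\ge2$, the set $\{w:\|x(w)\|^2\le\bar E\}$ can be partitioned, after removing at most $\Delta2^B$ messages, into cells of size at least $2^Bn^{-c_0}$ and defect at most $\Delta$.*

*Moreover, any vector of defect at most $\Delta$ has $Q=mm^H+C$ for a vector $m$ and a matrix $0\preceq C\preceq4\Delta I$.*

*Proof:* Let $W$ be uniform on the set, which we may assume nonempty. Given a partition, let $U$ be the cell of $W$, with second moment $Q_U$ and defect $\Delta_U$. The matrix

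$$\varrho_U=\operatorname{diag}\big(Q_U/\bar E,\ 1-\operatorname{tr}Q_U/\bar E\big)$$

is positive semidefinite with trace one. So $H(\varrho_U)=-\operatorname{tr}\varrho_U\log\varrho_U$ lies in $[0,\log(n+1)]$.

Split each cell according to the sign of $x^HA_Ux-\operatorname{tr}(A_UQ_U)$, where $A_U$ attains its defect. The new cell $U'$ satisfies $\mathbb E|\operatorname{tr}A_U(Q_{U'}-Q_U)|=\mathbb E\Delta_U$. The quantum Pinsker inequality [17] states that $\operatorname{tr}\varrho'(\log\varrho'-\log\varrho)\ge\frac12\|\varrho'-\varrho\|_1^2$. Therefore

$$\mathbb EH(\varrho_U)-\mathbb EH(\varrho_{U'})=\mathbb E\operatorname{tr}\varrho_{U'}(\log\varrho_{U'}-\log\varrho_U)\ge\frac{(\mathbb E\Delta_U)^2}{2\bar E^2}.$$

Starting from one cell, after $O(\log n)$ rounds we have $\mathbb E\Delta_U\le\Delta^2/2$ and $n^{O(1)}$ cells. By Markov's inequality, cells of defect above $\Delta$ contain at most $\Delta2^B/2$ messages. For large $c_0$, the same holds for cells smaller than $2^Bn^{-c_0}$. Remove both kinds.

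For the last claim, let $\lambda_1\ge\lambda_2$ be the top eigenvalues of $Q$. Let $\xi_1,\xi_2$ be the coordinates of $x$ along the corresponding eigenvectors. Then $\mathbb E\big||\xi_i|^2-\lambda_i\big|\le\Delta$. The real and imaginary parts of $\xi_1^*\xi_2$ have mean zero, and each is half a difference of two quadratic forms of projections. So $\mathbb E|\xi_1\xi_2|\le2\Delta$. Since

$$|\xi_1\xi_2|\ge\min_i|\xi_i|^2\ge\lambda_2-\sum_{i=1}^2\big||\xi_i|^2-\lambda_i\big|,$$

we get $\lambda_2\le4\Delta$. Take $mm^H$ to be the top spectral term of $Q$. ∎

We will use the following tail bound. Suppose that at most $K$ variables $\xi_j\in[0,\bar E]$ each have conditional mean at most $\Delta$ given the past. By convexity, $\mathbb Ee^{t\sum\xi_j}\le\exp(K\Delta e^{t\bar E}/\bar E)$ for $t>0$. Given $\zeta,c>0$, take $t=(c+1)/\zeta$. For sufficiently small $\Delta$ we obtain

$$\mathbb P\Big(\sum_j\xi_j>\zeta K\Big)\le e^{-cK}.\tag{14}$$

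The next lemma is related to the deterministic equivalents for non-centered matrices with independent entries in [18]. Here the entries of a column may be dependent.

**Lemma 2.** *For $\bar E,\eta>0$ and all sufficiently small $\Delta$, the following holds. Let $x_k$, $k\in\mathcal A$, be at most $K$ independent vectors with $\|x_k\|^2\le\bar E$, second moments $Q_k$, and defects at most $\Delta$. For $S\subseteq\mathcal A$ put*

$$R_S=I+\sum_{k\in S}Q_k+\sum_{k\in\mathcal A\setminus S}x_kx_k^H .$$

*There are a deterministic matrix $0\prec G\preceq I$ and a number $d\ge0$ with the following property. Define $\sigma_k=\operatorname{tr}(GQ_k)$ and*

$$\Psi_S(y)=y\operatorname{tr}G-\log\det(yG)-n+d+\sum_{k\in S}y\sigma_k+\sum_{k\in\mathcal A\setminus S}\log(1+y\sigma_k).$$

*For each fixed $S$ and $y\in(0,1]$, each of the inequalities*

$$\log\det R_\emptyset\ge\Psi_\emptyset(1)-\eta K,\qquad\log\det R_S\le\Psi_S(y)+\eta K$$

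*fails with probability at most $e^{-K}$.*

*Proof:* Implied constants depend only on $\bar E$. Write $Q_k=m_km_k^H+C_k$ as in Lemma 1. Let $\alpha_0=1/(2+\bar E)$. For $(\alpha,v)\in[\alpha_0,1]\times[0,1]$ define

$$V_k(\alpha,v)=\alpha(m_km_k^H+vC_k),\qquad\chi(\alpha,v)=-\log\alpha-v(1-\alpha).$$

For vectors $\boldsymbol\alpha,\mathbf v$ of such parameters, define

$$F_S(\boldsymbol\alpha,\mathbf v)=\log\det\Big(I+\sum_{k\in S}Q_k+\sum_{k\notin S}V_k(\alpha_k,v_k)\Big)+\sum_{k\notin S}\chi(\alpha_k,v_k).$$

*Step 1: replacement.* We claim that, with probability at least $1-e^{-K}$:

- (a) for every $\mathbf v$, some $\boldsymbol\alpha$ has $F_S(\boldsymbol\alpha,\mathbf v)\le\log\det R_S+\eta K$;
- (b) for every $\boldsymbol\alpha$, some $\mathbf v$ has $F_S(\boldsymbol\alpha,\mathbf v)\ge\log\det R_S-\eta K$.

Fix a grid of mesh $\zeta$ in the parameter rectangle. For each assignment of grid points to users, and each $j\notin S$, let

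$$G_j=\Big(I+\sum_{k\in S}Q_k+\sum_{k\notin S,\,k<j}x_kx_k^H+\sum_{k\notin S,\,k>j}V_k\Big)^{-1},$$

and let $\xi_j=|x_j^HG_jx_j-\operatorname{tr}(G_jQ_j)|$. The matrix $G_j\preceq I$ depends only on earlier vectors. By (14) and a union bound, for small $\Delta\le\zeta$, with probability at least $1-e^{-K}$ we have $\sum_j\xi_j\le\zeta K$ for all assignments at once. We may therefore choose the assignment adaptively.

Replace $x_jx_j^H$ by $V_j(\alpha,v)$ and add $\chi(\alpha,v)$, proceeding from the largest $j$ downward. At step $j$ the matrix $G_j$ is already determined. Put $p=m_j^HG_jm_j$ and $\delta=\operatorname{tr}(G_jC_j)$.

Removing $x_j$ lowers the log-determinant by $\log(1+p+\delta)$, up to an error $\xi_j$. Since $\|C_j\|\le4\Delta$, inserting $V_j$ raises it by $\log(1+\alpha p)+\alpha v\delta+O(\Delta)$. Up to these errors, the net change including $\chi$ is

$$vz-\log\Big(1+\frac z{1+\alpha p}\Big),\qquad z=\alpha(1+\delta)-1 .$$

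For any $v$, this vanishes at $\alpha=1/(1+\delta)$. For any $\alpha$, it is nonnegative at $v=1/(1+\alpha p)$. Both this expression and $F_S$ are $O(1)$-Lipschitz in each parameter. Rounding to the grid therefore gives (a) and (b) with total error $O(\zeta K)$. Choose $\zeta$ small.

*Step 2: choice of $G$.* The function $F_\emptyset$ is concave in $\mathbf v$. It is convex in $(\log\alpha_k)_k$, because $\chi$ is convex in $\log\alpha$ and, by the Cauchy–Binet formula, the determinant is a polynomial in the $\alpha_k$ with nonnegative coefficients. So $F_\emptyset$ has a saddle point $(\boldsymbol\alpha^*,\mathbf v^*)$, minimizing in $\boldsymbol\alpha$ and maximizing in $\mathbf v$. By (a) with $\mathbf v=\mathbf v^*$,

$$\log\det R_\emptyset\ge F_\emptyset(\boldsymbol\alpha^*,\mathbf v^*)-\eta K .$$

Set $G=(I+\sum_kV_k(\alpha_k^*,v_k^*))^{-1}$, $a_k=m_k^HGm_k$ and $\delta_k=\operatorname{tr}(GC_k)$. At the saddle point,

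$$\partial_{v_k}F_\emptyset=z_k:=\alpha_k^*(1+\delta_k)-1,\qquad\alpha_k^*\,\partial_{\alpha_k}F_\emptyset=\alpha_k^*a_k+v_k^*(1+z_k)-1 .$$

Also $\alpha_k^*a_k<1$, since $G\preceq(I+\alpha_k^*m_km_k^H)^{-1}$.

If $z_k<0$, then $v_k^*=0$. This forces $\alpha_k^*=1$ and hence $z_k\ge0$, a contradiction. If $z_k>0$, then $v_k^*=1$. This forces $\alpha_k^*=\alpha_0$ and hence $z_k<0$, again a contradiction. Thus $\alpha_k^*=1/(1+\delta_k)$.

*Step 3: evaluation.* Take $\alpha_k=1/(1+y\delta_k)$, and apply the inequality $\log\det A\le\operatorname{tr}(yGA)-\log\det(yG)-n$. The terms containing $v_k$ cancel. For every $\mathbf v$ we obtain

$$F_S\le y\operatorname{tr}G-\log\det(yG)-n+\sum_{k\in S}y\sigma_k+\sum_{k\notin S}\Big[\log(1+y\delta_k)+\frac{ya_k}{1+y\delta_k}\Big].\tag{15}$$

Equality holds for $S=\emptyset$, $y=1$ and $\mathbf v=\mathbf v^*$.

The bracket equals $\log(1+y\sigma_k)+D\big(ya_k/(1+y\delta_k)\big)$, and the last term is nonnegative and nondecreasing in $y$. Put $d=\sum_{k\in\mathcal A}D\big(a_k/(1+\delta_k)\big)$. Then $F_\emptyset(\boldsymbol\alpha^*,\mathbf v^*)=\Psi_\emptyset(1)$, and the right side of (15) is at most $\Psi_S(y)$. Step 2 gives the first inequality of the lemma, and (b) gives the second. ∎

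Let $\iota(x)=\min\{x-b,\log(1+x)\}$. The first branch applies exactly when $x\le s$.

**Lemma 3.** *Fix $0<\ell<\ell_c$ and put $\tau=1/g(\ell)$. Let $\gamma>0$ and $\sigma_1,\dots,\sigma_N\ge0$. Suppose that for all $u\in[0,\ell]$,*

$$u-(1-e^{-u})\gamma+\frac1n\sum_k\big[\iota(\sigma_ke^{-u})-\log(1+\sigma_k)\big]\ge-\eta.\tag{16}$$

*Then, for a constant $c_1$ depending only on $b$ and $\ell$,*

$$\gamma-1-\log\gamma+\frac1n\sum_k\big[\log(1+\sigma_k)+b\big]\ge\log\big(1+\mathcal P(\nu(\ell))\big)+s\tau\Big(\frac Nn-\nu(\ell)\Big)-c_1\eta .$$

*Proof:* Let $\lambda$ be the measure on $[0,\ell]$ with density $-s\tau\varphi'$ and an atom of mass $s\tau\varphi(\ell)-1$ at $\ell$. It is nonnegative by Proposition 1, since $s>\kappa$. Let $\Lambda$ be its total mass. For Lipschitz $f$, integration by parts gives

$$\int f\,d\lambda=(1+\Lambda)f(0)-f(\ell)+s\tau\int_0^\ell f'\varphi\,du.\tag{17}$$

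Together with (13), this yields $\int u\,d\lambda=s\tau\nu(\ell)-\ell$ and $\int(1-e^{-u})\,d\lambda=\tau-1$.

Let $\psi(x)=x\iota'(x)$, which is $x$ for $x<s$ and $x/(1+x)$ for $x>s$. By (17),

$$\int\iota(\sigma e^{-u})\,d\lambda=(1+\Lambda)\iota(\sigma)-L(\sigma),$$

where

$$L(\sigma)=\iota(\sigma e^{-\ell})+s\tau\int_0^\ell\psi(\sigma e^{-u})\varphi(u)\,du .$$

Put $w=s\tau/b$. We claim that for all $\sigma\ge0$,

$$L(\sigma)+w\big[\log(1+\sigma)-\iota(\sigma)\big]\ge s\tau-b.\tag{18}$$

The bracket is nonnegative, and there are three cases.

- If $\sigma=se^t$ with $0\le t\le\ell$, then (9) gives $L(\sigma)=s\tau-b$.
- For $\sigma\ge se^\ell$, the function $L$ is increasing.
- If $\sigma<s$, then (13) gives $L(\sigma)=\tau\sigma-b$. The bracket is $b-D(\sigma)$, which is at least $b(1-\sigma/s)$ by convexity.

This proves (18). Now integrate (16) against $\lambda$ plus an atom of mass $w$ at zero. The $k$th summand integrates to

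$$\log(1+\sigma_k)-L(\sigma_k)-(1+\Lambda+w)\big[\log(1+\sigma_k)-\iota(\sigma_k)\big],$$

which is at most $\log(1+\sigma_k)+b-s\tau$ by (18). Hence

$$\frac1n\sum_k\big[\log(1+\sigma_k)+b\big]\ge\ell+(\tau-1)\gamma+s\tau\Big(\frac Nn-\nu(\ell)\Big)-(\Lambda+w)\eta .$$

Add $\gamma-1-\log\gamma$ to both sides. The lemma follows from $\tau\gamma-1-\log\gamma\ge\log\tau$ and (8). ∎

*Completion of the proof.* Suppose that $E_n\le E<E^\star$ along a subsequence, with $E>0$. By Proposition 1, we can choose $\ell$ and $\beta>0$ with

$$\mathcal P(\nu(\ell))>\mu E,\qquad\nu(\ell)<(1-\varepsilon-4\beta)\mu .$$

Put $\bar E=E/\beta$. Let $\eta>0$ be small, and then let $\Delta\le\beta$ be sufficiently small. Constants in $O(\eta)$ below depend only on $\mu,\bar E,b,\ell$.

Apply Lemma 1, and call a user *good* if its message lies in a cell. For large $n$, the expected fraction of users that are not good or not decoded is at most $\varepsilon+3\beta$. Markov's inequality gives

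$$\mathbb P\big(\text{at least }\nu(\ell)n\text{ good users are decoded}\big)\ge\beta.\tag{19}$$

We show that this probability in fact tends to zero.

Condition on which users are good and on their cells. The messages remain independent. Let $Q_k$ be the second moment of the cell of user $k$, and put $T=I+\sum_{k\text{ good}}Q_k$. By the law of large numbers, we may assume that $\operatorname{tr}T\le n(1+\mu E+\eta)$.

The matrix Chernoff bound [19] concerns independent positive semidefinite $n\times n$ matrices of norm at most $\bar E$ whose means sum to at most $I$. It states that their sum has norm above $t\ge e$ with probability at most $n(e/t)^{t/\bar E}$. Apply it to $T^{-1/2}x_kx_k^HT^{-1/2}$. It shows that the event

$$\mathcal G=\Big\{\sum_{k\text{ good}}x_kx_k^H\preceq(\log n)\,T\Big\}$$

has probability $1-o(1)$.

Fix a set $\mathcal A$ of at least $\nu(\ell)n$ good users. Let $\mathcal E_{\mathcal A}$ be the event that all of them are decoded. It suffices to prove

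$$\mathbb P(\mathcal E_{\mathcal A}\cap\mathcal G)\le6e^{-K},\tag{20}$$

because a union bound over at most $2^K$ sets then contradicts (19).

Apply Lemma 2 to $\mathcal A$, and fix $S\subseteq\mathcal A$ and $y\in(0,1]$. Given the messages, the columns $y_m$ of $Y_{\mathcal A}=\sum_{k\in\mathcal A}x_kh_k^T+Z$ are i.i.d. $\mathcal{CN}(0,R_\emptyset)$. As in the meta-converse [20], introduce an auxiliary law. Under it, these columns are i.i.d. $\mathcal{CN}(0,\Sigma)$ with $\Sigma=R_S+\eta T$, and everything else is unchanged.

Under the auxiliary law, $Y$ is independent of the messages in $S$. So $\mathcal E_{\mathcal A}$ has auxiliary probability at most

$$(Kn^{c_0}2^{-B})^{|S|}=\exp\big(-Mb|S|+o(Mn)\big).$$

The log-likelihood ratio of the true law to the auxiliary law is

$$\mathcal I=M\log\frac{\det\Sigma}{\det R_\emptyset}+\sum_my_m^H\Sigma^{-1}y_m-\sum_my_m^HR_\emptyset^{-1}y_m .$$

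Consequently, for large $n$,

$$\mathbb P\big(\mathcal E_{\mathcal A},\ \mathcal I\le M(b|S|-\eta n)\big)\le e^{-K}.\tag{21}$$

We next bound $\mathcal I$. Since $R_S\succeq I$, we have $\log\det\Sigma\le\log\det R_S+\eta\operatorname{tr}T$. Apply (14) conditionally on the users outside $S$. Except with probability $e^{-K}$,

$$\operatorname{tr}(\Sigma^{-1}R_\emptyset)\le n+\sum_{k\in S}\big(x_k^HR_S^{-1}x_k-\operatorname{tr}(R_S^{-1}Q_k)\big)\le n+\eta K .$$

On $\mathcal G$, the eigenvalues of $\Sigma^{-1}R_\emptyset$ are at most $(1+\log n)/\eta$. Given such messages, each of the two sums in $\mathcal I$ is a weighted sum of independent exponential variables. By Bernstein's inequality, each deviates from its mean by more than $\eta KM$ with probability $\exp(-\Omega(KM/\log n))$. By (2), this is at most $e^{-K}$ for large $n$.

Combining these bounds with Lemma 2, on $\mathcal G$ and outside an event of probability $5e^{-K}$ we have

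$$\mathcal I\le M\big(\Psi_S(y)-\Psi_\emptyset(1)+O(\eta)n\big).$$

For $S=\mathcal A$ we may replace $\Psi_S(y)$ by $n\log(1+\mu E+\eta)$, which bounds $\log\det R_{\mathcal A}$ by the arithmetic-geometric mean inequality.

Suppose that (20) fails. In view of (21), the following deterministic inequalities must then hold:

$$\Psi_S(y)-\Psi_\emptyset(1)\ge b|S|-O(\eta)n\quad\text{for all }S\text{ and }y,\tag{22}$$

$$n\log(1+\mu E+\eta)\ge\Psi_\emptyset(1)+b|\mathcal A|-O(\eta)n.\tag{23}$$

Put $\gamma=\operatorname{tr}G/n$. With $y=e^{-u}$ and $S=\{k:y\sigma_k<s\}$, inequality (22) is (16) with $O(\eta)$ in place of $\eta$. Since $d\ge0$ and $\log\det G\le n\log\gamma$,

$$\Psi_\emptyset(1)\ge n(\gamma-1-\log\gamma)+\sum_k\log(1+\sigma_k).$$

Lemma 3 and (23) now give

$$\log(1+\mu E+\eta)\ge\log\big(1+\mathcal P(\nu(\ell))\big)-O(\eta).$$

This is false for small $\eta$. So (20) holds, and the theorem follows. ∎

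### C. Proof of Proposition 2

Fix one user and give the BS the signals of all the others. Condition on $u$, and put $p=\|x^{(0)}(u)\|^2$ and $d_i=\|x^{(i)}(u,v_i)\|^2$. Given the first phase, each channel coefficient has posterior variance $1/(1+p)$.

Mutual information is at most the average divergence from the law of pure noise. So the information about $v_i$ in the first phase and sub-block $i$ is at most

$$M\,\mathbb E\Big[d_i-\log\Big(1+\frac{d_i}{1+p}\Big)\Big]\le M\Big(\frac p{1+p}+o(1)\Big)\mathbb Ed_i .$$

For all but a vanishing fraction of the values of $u$, the conditional error probability is uniformly $o(1)$. Fano's inequality then shows that this information is at least $1-o(1)$ times the entropy of $v_i$, uniformly in $i$.

Summing over $i$, with $d=\sum_i\mathbb Ed_i$, gives $d\,(p/(1+p)+o(1))\ge b-o(1)$. The minimum of $p+d$ subject to $dp/(1+p)\ge b$ is $b+2\sqrt b$. This proves the first claim.

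The limit $E^\star\to s$ follows from (10). With $z=\log(1+s)$ we have $b=e^z-1-z\ge z^2/2$, so $s=b+z\le b+\sqrt{2b}$. ∎

### D. Proof of Proposition 3

With probability tending to one, the users have distinct indices and layer $j$ contains $(\mu_j+o(1))n$ users. Condition on such messages and omit the silent users.

The codewords are then independent. Each consists of independent symmetric blocks of squared norm $O(\log n/M)$, where a pilot entry counts as a block. Moreover $\mathbb Ex_ix_i^H=(e(i)/n)I$, where $e(i)$ is the energy of the layer of user $i$.

Each $o(\cdot)$ estimate below holds, for every fixed tolerance, with probability $1-n^{-\omega(1)}$. Polynomially many of them therefore hold simultaneously. We use three facts.

**(F1)** *If $A$ is independent of $x_i$ and $\|A\|=O(1)$, then $x_i^HAx_i=e(i)\operatorname{tr}A/n+o(1)$.*

It suffices to treat $A\succeq0$. Talagrand's inequality, in the block form of [21], states that a convex 1-Lipschitz function of independent blocks of diameter at most $d$ deviates from its median by $t$ with probability at most $4e^{-t^2/4d^2}$. Apply it to $\|A^{1/2}x_i\|$.

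**(F2)** *If $a$ is independent of $x_i$ and $\|a\|=O(1)$, then $a^Hx_i=o(1/\log n)$.*

Hoeffding's inequality bounds the tail at $t$ by $4\exp(-\Omega(t^2M/\log n))$. Now use (3).

**(F3)** *The codeword matrix $X$ has $\|X\|=O(1)$ with probability $1-n^{-\omega(1)}$.*

Its column norms are bounded, and so are its row norms by the Chernoff bound. Given the pulse positions, the entries are independent and symmetric. For such a matrix, with row and column norms at most $\sigma$ and entries at most $\sigma_*$, [22] gives $\mathbb P(\|X\|>c\sigma+t)\le(n+K)e^{-t^2/(c\sigma_*^2)}$ for a universal $c$. Here $\sigma_*^2=O(\log n/M)$.

*Step 1: first phase.* Let $X_0$ be the matrix of transmitted pilots. Given the table, $\|a^HY_0\|^2/M$ is $a^H(I+X_0X_0^H)a$ times an average of $M$ unit exponential variables. By (F1) and (F3), it equals $\theta e_j(1+P_1)+o(1)$ for an unused pilot of layer $j$. For a used pilot there is an extra term $\|a\|^4=\theta^2e_j^2+o(1)$. So all indices are classified correctly.

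It remains to analyze step $(j,r)$ with the true codewords in place of earlier decisions. This suffices because the first error of the actual decoder is also an error of this idealized one.

Fix a user $k$ of layer $j$. Write $\tau=\tau_j$ and $p=r\theta e_j/\tau$. Let $\mathcal U$ be the set of users in layers $j,j+1,\dots$

*Step 2: the resolvent.* Let $G_i$ be $G$ with user $i\in\mathcal D$ removed. For a deterministic $A$ of bounded norm, the Sherman–Morrison formula gives

$$(1+P_j)\operatorname{tr}(AG)+\sum_{i\in\mathcal D}\frac{\bar x_i^HG_iA\bar x_i}{1+\bar x_i^HG_i\bar x_i}=\operatorname{tr}A .$$

Put $\gamma=\operatorname{tr}G/n$. By (F1) and $\operatorname{tr}A(G_i-G)=O(1)$,

$$\Big(1+P_j+\sum_{i<j}\frac{\mu_ie_i}{1+e_i\gamma}\Big)\frac{\operatorname{tr}(AG)}n=\frac{\operatorname{tr}A}n+o(1).$$

For $A=I$, the left side is a function of $\gamma$ with derivative at least one. So (12) gives $\gamma=(1-\theta)/\tau+o(1)$. Taking $A=\Pi$ then gives

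$$e_j\operatorname{tr}(\Pi G)/n=p+o(1).\tag{24}$$

Each column of $\bar Y$ has covariance $G^{-1}+F$, where $F=\bar X_{\mathcal U}\bar X_{\mathcal U}^H-P_jI$. Put $F'=F-\bar x_k\bar x_k^H$. Both matrices have bounded norm by (F3). If $A$ has bounded norm and depends only on $X_{\mathcal D}$, then (F1) gives

$$\operatorname{tr}(FA)=o(n),\qquad\operatorname{tr}(F'A)=o(n).\tag{25}$$

*Step 3: covariances.* Put $\tilde h_i=h_i-\hat h_i$ for $i\in\mathcal D$, and $\tilde h_i=h_i$ for $i\in\mathcal U$. Given $\bar X$, the vectors $\hat h_k$ and $\tilde h_i$ are jointly circular Gaussian and i.i.d. across antennas. By (F1), (24) and (25), an entry of $\hat h_k$ has variance

$$v=|\bar x_k^H\Pi G\bar x_k|^2+\bar x_k^H\Pi(G+GF'G)\Pi\bar x_k=p^2+p+o(1).$$

Its covariance with the matching entry of $\tilde h_i$ is

$$\beta_i=\bar x_k^H\Pi G\bar x_i\quad(i\in\mathcal U),\qquad\beta_i=-\bar x_k^H\Pi GFG\bar x_i\quad(i\in\mathcal D).$$

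Thus $\beta_k=p+o(1)$, and $\sum_i|\beta_i|^2=O(1)$ by (F3). Writing $F=F'+\bar x_k\bar x_k^H$ and applying (F2) to $x_k$ gives $\max_{i\ne k}|\beta_i|=o(1/\log n)$.

Let $\Gamma$ be the covariance matrix of the $\tilde h_i$ at one antenna. It has bounded norm by (F3), and $\Gamma_{ii}=1$ for $i\in\mathcal U$. For $i\in\mathcal D$,

$$\Gamma_{ii}=\frac1{1+\bar x_i^HG_i\bar x_i}+\bar x_i^HGFG\bar x_i .$$

Use (F1) for the first term. For the second, use (25) with $A=G\big(\sum_{i\in\mathcal D}e(i)\bar x_i\bar x_i^H\big)G$. Together with (12), this gives

$$1+\frac1n\sum_ie(i)\Gamma_{ii}=\tau+o(1).\tag{26}$$

*Step 4: interference.* Let $c_i=\operatorname{Re}(\tilde h_i^T\hat h_k^*)$. Conditionally on $\bar X$ and $\hat h_k$,

$$c_i=\operatorname{Re}(\beta_i)\,\|\hat h_k\|^2/v+\|\hat h_k\|\operatorname{Re}\zeta_i,$$

where $\zeta$ is centered circular Gaussian with covariance at most $\Gamma$. Gaussian concentration gives $\|\hat h_k\|^2=(1+o(1))Mv$, $\max_i|\zeta_i|\le\log n$, and

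$$\frac1n\sum_ie(i)(\operatorname{Re}\zeta_i)^2\le\frac1{2n}\sum_ie(i)\Gamma_{ii}+o(1).$$

The squared conditional means contribute $O(M^2/n)=o(M)$ to $\frac1n\sum_ie(i)c_i^2$. By (3) and (26),

$$c_k=(1+o(1))Mp,\qquad\max_{i\ne k}|c_i|=o(M/\log n),$$

$$\frac{\|\hat h_k\|^2}2+\frac1n\sum_{i\ne k}e(i)c_i^2\le V:=(1+o(1))\frac{\tau Mp(1+p)}2 .$$

*Step 5: sub-block decisions.* Condition on $\bar X$, the channels and the noise outside stage $r$. The shifts, signs and noise of stage $r$ are independent of these, so its sub-blocks are conditionally independent.

Consider one sub-block, and write $q=q_r$. The score at the correct position contains the signal $a=c_k\sqrt{e_jq/n}$. Up to the known sign, the disturbance at position $w$ is

$$\xi_w=\sum_{i\ne k}x_i(w)c_i+\operatorname{Re}(Z_w\hat h_k^*),$$

where $Z_w$ is the corresponding row of $Z$. This is a sum of independent symmetric terms with total variance at most $V$. The non-Gaussian terms are bounded by $o(a/\log n)$. By (4),

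$$\frac{a^2}{2V}=(1+o(1))\,\omega_r\log q,\qquad\omega_r=\frac{e_j}{\tau}\cdot\frac p{1+p}\cdot\frac1{\rho_r}.$$

Since $e_j/\tau>s_1$, we have $\omega_r>1$. Because $a^2/V=O(\log n)$, Bernstein's inequality gives

$$\mathbb P(\pm\xi_w\ge ta)\le q^{-t^2\omega_r+o(1)}\qquad\text{for fixed }t\in(0,1).$$

Choose $t<1$ with $t^2\omega_r>1$. An error requires a disturbance of at least $ta$ at a wrong position, or of at most $-(1-t)a$ at the correct one. Its probability is therefore at most

$$q^{1-t^2\omega_r+o(1)}+q^{-(1-t)^2\omega_r+o(1)}=o(1).$$

There are $J_r=\Omega(M/\log n)$ independent sub-blocks. The fraction in error exceeds the correction capability of the outer code with probability $e^{-\Omega(J_r)}=n^{-\omega(1)}$. A union bound over users and stages completes the proof. ∎
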